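\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal J}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of Posterior Contraction\\ for Penalty-Induced Bayesian Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim, Pyeon, and Jeong introduced a spline prior that combines a random number of knots with a roughness penalty, and showed that its posterior contracts adaptively at the minimax rate up to a logarithmic factor. Their proof requires tests for Gaussian models with unknown variance, an entropy calculation, and tail estimates for the coefficients and every hyperparameter. We give a short proof that needs none of these. On a single event described by chi-squared variables, expanding a square bounds the likelihood ratio from both sides, over all spline spaces of moderate dimension and with no restriction on the coefficients or the variance. The required prior mass is obtained from the standard normal measure of a cube. Classical spline approximation is the only result we quote. The argument also removes the eigenvalue bound on the design and the exponential tail conditions on the two penalty parameters.
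\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns posterior asymptotics in the Gaussian regression model
\begin{align}\label{eqn:model}
y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{\rm iid}{\sim}\mathrm N(0,\sigma^2),\qquad i=1,\dots,n,
\end{align}
in which the points $x_i\in[0,1]^p$ are deterministic and both $f$ and $\sigma$ are unknown. A familiar way to adapt to the smoothness of $f$ is to expand it in B-splines and place a prior on the number of knots \citep{dejonge,shenghosal}. \citet{lim} refined this construction by giving the coefficients a normal prior whose precision mixes that of the g-prior \citep{zellner} with the P-spline penalty \citep{lang}. Their main theorem states that the posterior of $(f,\sigma)$ contracts at a nearly minimax rate over anisotropic H\"older classes.

The original proof follows the testing approach \citep{ggv,gv}. It uses a test of \citet{jeong}, which is assembled from four types of local tests by a covering argument. Because only a bounded set can be covered, the coefficients and $\sigma$ must be confined to a bounded sieve, and much of the work goes into justifying this confinement. It calls for a preliminary study of the marginal posterior of $\sigma^2$, spectral bounds for the prior covariance, an eigenvalue condition on the design, and exponential tails for the hyperpriors. A separate Kullback--Leibler calculation handles the denominator in Bayes' formula. We are not aware of a simpler proof; the recent extension to triangulation splines by \citet{pyeon} retains both the exponential tails and the preliminary truncation of $\sigma^2$.

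There are also more direct approaches to posterior contraction, and we borrow from two of them. \citet{shenwasserman} bound the likelihood ratio uniformly away from the truth, which they achieve through bracketing entropy. For linear models, entropy can be avoided by projecting the noise onto each candidate subspace. This device is standard in model selection \citep{birge}, and direct posterior analyses over families of subspaces are given by \citet{castillo}, \citet{gao}, and \citet{belitser}, for particular priors and with the variance in the likelihood held fixed. \citet{gao} also show that a prior scaled by the design matrix can make conditions on the design unnecessary. For tensor-product splines with unknown variance, \citet{yoo} argue directly by conjugacy, but they choose the knots using the true smoothness.

Here we show that the projection device yields the whole theorem of \citet{lim} in a few steps. The point is to measure the distance from the truth in units of the \emph{candidate} standard deviation $\sigma$. In these units, one estimate of the log-likelihood ratio holds for all coefficients and all $\sigma>0$, and it controls both the numerator and the denominator of the posterior. Only the dimension of the spline space has to be truncated.

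Section~\ref{sec:prior} describes the prior, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} comments on the scope of the argument. The Appendices contain the complete proof.

\subsection{Notation}

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=n^{-1}u^Tv$ and $\norm{u}_n^2=\langle u,u\rangle_n$. In such expressions, a function stands for the vector of its values at $x_1,\dots,x_n$. The Euclidean and maximum norms of a vector are $\norm{\cdot}_2$ and $\norm{\cdot}_{\max}$, and the supremum norm of a function is $\norm{\cdot}_\infty$. The prior is $\Pi$, the posterior is $\Pi(\cdot\mid y)$, and $\mathbb P_0$ and $\mathbb E_0$ refer to \eqref{eqn:model} at the true values $(f_0,\sigma_0)$, with $\sigma_0>0$ fixed. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hold for all large $n$, up to positive constants. These constants and the threshold for $n$ depend on $f_0$ only through the radius $R$ in Theorem~\ref{thm:rate}.

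\section{The Penalty-Induced Prior}\label{sec:prior}

We recall the construction of \citet{lim}. In coordinate $m$, take the $J_m\ge l_m$ B-splines of fixed order $l_m\ge4$ with equally spaced knots. Write $\J=(J_1,\dots,J_p)$ and $J=\prod_{m=1}^pJ_m$. The tensor products $\psi_1,\dots,\psi_J$ are nonnegative and sum to one. Let $\mathcal F_\J$ be their span and $B_\J=(\psi_j(x_i))\in\mathbb R^{n\times J}$ their design matrix. With $\bar\psi_j=n^{-1}\sum_i\psi_j(x_i)$, the space $\mathcal F_\J$ is parameterized as
\begin{align}\label{eqn:param}
f_\beta=\theta_0+\sum_{j=2}^J\tilde\theta_j(\psi_j-\bar\psi_j),\qquad \beta=(\theta_0,\tilde\theta)\in\mathbb R\times\mathbb R^{J-1}.
\end{align}
Thus $\theta_0$ is the average of $f_\beta$ over the design, and $\norm{f_\beta}_n^2=\theta_0^2+\norm{f_\beta-\theta_0}_n^2$.

To define the roughness penalty $\tilde\theta^T\tilde P_\J\tilde\theta$, arrange $(0,\tilde\theta_2,\dots,\tilde\theta_J)$ in a $J_1\times\dots\times J_p$ array and add the squares of its second-order differences along all $p$ axes. The prior on the coefficients is
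\[
\beta\mid\J,\sigma,\tau,\lambda\sim\mathrm N_J(0,\sigma^2Q^{-1}),
\]
where the symmetric matrix $Q=Q_{\J,\tau,\lambda}$ is determined by
\begin{align}\label{eqn:Q}
\beta^TQ\beta=\frac{\theta_0^2}{\kappa^2}+\frac{\tau}{\lambda}\norm{f_\beta-\theta_0}_n^2+\frac{1-\tau}{\lambda}\,\tilde\theta^T\tilde P_\J\tilde\theta .
\end{align}
Here $\kappa>0$ is fixed, $\tau\in(0,1)$ weighs the g-prior term against the roughness term, and $\lambda>0$ is a scale. The hyperparameters $\J$, $\sigma$, $\tau$, and $\lambda$ are a priori independent, and $\sigma^2$ has a fixed inverse gamma distribution. The other three priors may depend on $n$. For the definition to make sense, the mass function $\pi(\J)$ charges only those $\J$ for which $Q$ is positive definite; this is the case whenever $B_\J$ has full column rank.

\section{Posterior Contraction Rates}\label{sec:theory}

For $\alpha\in\mathbb N^p$, let $\bar\alpha=p/\sum_{m=1}^p\alpha_m^{-1}$ and set
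\[
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{\bar\alpha/(2\bar\alpha+p)},\qquad N=n\epsilon_n^2,\qquad\text{so that}\qquad
\frac{N}{\log n}=\epsilon_n^{-p/\bar\alpha}=\Big(\frac{n}{\log n}\Big)^{p/(2\bar\alpha+p)}.
\]
For the prior of Section~\ref{sec:prior}, \citet{lim} work under the following assumptions.

\begin{enumerate}[label=\rm(A\arabic*)]
\item\label{asm:holder} The anisotropic H\"older norm $\norm{f_0}_{\mathcal H^\alpha}=\max\{\norm{\partial_1^{s_1}\cdots\partial_p^{s_p}f_0}_\infty:0\le s_m\le\alpha_m\text{ for all }m\}$ is finite.
\item\label{asm:order} In every coordinate, $l_m\ge\alpha_m$.
\item\label{asm:eigen} The smallest eigenvalue of $B_\J^TB_\J$ is at least a fixed negative power of $n$ whenever $J\lesssim N/\log n$.
\item\label{asm:prior} There are positive constants $c_0,c_1,c_2,k,\lambda_0$ such that
\begin{gather}
e^{-c_1J\log J}\le\pi(\J)\le e^{-c_2J\log J}\qquad\text{if }J\ge c_0N/\log n,\label{eqn:dim}\\
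\log\Pi\{\lambda>\lambda_0\}\gtrsim-\log n,\qquad \log\Pi\{\lambda>n^k\}\lesssim-n,\qquad\log\Pi\{\tau<n^{-k}\}\lesssim-n.\label{eqn:tails}
\end{gather}
\end{enumerate}

We do not need \ref{asm:eigen}, and we use \eqref{eqn:tails} only through the weaker condition
\begin{align}\label{eqn:weak}
\log\Pi\{\tau\ge n^{-k},\ \lambda_0<\lambda\le n^k\}\gtrsim-\log n.
\end{align}
Indeed, under \eqref{eqn:tails} this probability is at least $n^{-C}-2e^{-cn}$ for some $C,c>0$.

\begin{theorem}[Posterior contraction]\label{thm:rate}
Assume \ref{asm:holder}, \ref{asm:order}, and \ref{asm:prior}, where \eqref{eqn:tails} may be replaced by \eqref{eqn:weak}. For every $R>0$, there is a constant $M$ such that
\[
\sup_{\norm{f_0}_{\mathcal H^\alpha}\le R}\ \mathbb E_0\Pi\big\{\norm{f-f_0}_n+|\sigma-\sigma_0|>M\epsilon_n\mid y\big\}\to0.
\]
\end{theorem}

Since any $M_n\to\infty$ eventually exceeds $M$, this contains Theorem~1 of \citet{lim}. The proof, given in Appendix~\ref{app:main}, rests on two estimates. Lemma~\ref{lmm:lik} shows that, in all models with $J\le N$, the likelihood ratio is not too small near the truth and is exponentially small away from it. Lemma~\ref{lmm:mass} shows that the prior places enough mass near the truth. The models with $J>N$ are negligible because of their prior mass alone.

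\begin{remark}[Admissible hyperpriors]
Any fixed proper priors for $\tau$ and $\lambda$ satisfy \eqref{eqn:weak}, because the probability there converges to $\Pi\{\lambda>\lambda_0\}$, which is positive for small $\lambda_0$. In particular, the theorem covers the semi-conjugate inverse gamma prior for $\lambda$, which \eqref{eqn:tails} excludes. Moreover, the lower bound in \eqref{eqn:dim} is used at just one $\J$, with $J\asymp N/\log n$. Hence $\pi$ may vanish on rank-deficient models, as does the specific prior chosen by \citet{lim}, provided that this one $B_\J$ has full column rank. Assumption~\ref{asm:eigen} is more than enough for that.
\end{remark}

\begin{remark}[Uniformity]
The uniformity in $f_0$ mentioned by \citet{lim} has to be understood over bounded sets, as above. Given $(\J,\tau,\lambda)$, the posterior of $\sigma^2$ is inverse gamma, with a shape that depends only on $n$ and a scale of at least $n\bar y^2/(2+2n\kappa^2)$, where $\bar y$ is the sample mean. For fixed $n$, it therefore escapes to infinity along constant functions $f_0\to\infty$.
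\end{remark}

\section{Discussion}\label{sec:discussion}

The polynomial tails of the marginal prior on the coefficients are the main obstacle in the original proof, but they play no part in ours. Lemma~\ref{lmm:lik} does not involve the prior, and it uses nothing about splines except that there are polynomially many linear models of dimension at most $N$. For another such family of models, or another prior on the coefficients and the variance, only Lemma~\ref{lmm:mass} and the prior tail of the dimension need to be checked. Like the original theorem, our result concerns the empirical norm and carries a logarithmic factor; we have not tried to improve either feature.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Throughout, $n$ is large, $\norm{f_0}_{\mathcal H^\alpha}\le R$, and $\epsilon=\epsilon_n\le1/32$. We write $L=L(f,\sigma)$ for the likelihood ratio of $(f,\sigma)$ to $(f_0,\sigma_0)$ and define the standardized distance
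\[
r=r(f,\sigma)=\frac{\norm{f-f_0}_n+|\sigma-\sigma_0|}{\sigma}.
\]

\subsection{Proof of the Main Result}\label{app:main}

Both of the following lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Likelihood ratio]\label{lmm:lik}
There is an event $E_n$, with $\mathbb P_0(E_n)\to1$ uniformly in $f_0$, on which the following holds for all $\J$ with $J\le N$, all $f\in\mathcal F_\J$, and all $\sigma>0$:
\[
L\ge e^{-5N}\quad\text{if }r\le\epsilon,\qquad\qquad L\le e^{-nr^2/8}\quad\text{if }r\ge32\epsilon.
\]
\end{lemma}

\begin{lemma}[Prior mass]\label{lmm:mass}
In the setting of Theorem~\ref{thm:rate}, $\Pi\{J\le N,\ r\le\epsilon\}\ge e^{-C_1N}$ for a constant $C_1>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $K\ge32$ with $K^2/8\ge C_1+6$. On $E_n$, the two lemmas give
\[
\int L\,d\Pi\ge e^{-(C_1+5)N},\qquad\quad
\int_{\{r>K\epsilon\}}L\,d\Pi\le e^{-(C_1+6)N}+\int_{\{J>N\}}L\,d\Pi .
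\]
We treat the last integral in the usual way \citep{ggv}, using $\mathbb E_0L=1$. At most $j^p$ indices $\J$ have $J=j$, so \eqref{eqn:dim} yields
\[
\mathbb E_0\int_{\{J>N\}}L\,d\Pi=\Pi\{J>N\}\le\sum_{j>N}j^pe^{-c_2j\log j}\le e^{-(C_1+6)N}
\]
for large $n$. By Bayes' formula,
\[
\mathbb E_0\Pi\{r>K\epsilon\mid y\}\le\mathbb P_0(E_n^c)+2e^{-N}\to0 .
\]
Finally, if $r\le K\epsilon\le1/2$, then $|\sigma-\sigma_0|\le\sigma/2$. Hence $\sigma\le2\sigma_0$ and $\norm{f-f_0}_n+|\sigma-\sigma_0|=\sigma r\le2\sigma_0K\epsilon$. The theorem follows with $M=2\sigma_0K$.
\end{proof}

\subsection{Proofs of the Two Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lmm:lik}]
Under $\mathbb P_0$, the vector $z=(y-f_0)/\sigma_0$ is standard normal. Let $H_\J$ be the orthogonal projection of $\mathbb R^n$ onto the span of $f_0$ and the columns of $B_\J$, and put
\[
E_n=\Big\{\big|\norm{z}_n^2-1\big|\le\epsilon,\quad\max_{\J:\,J\le N}\norm{H_\J z}_n\le2\epsilon\Big\}.
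\]
The maximum runs over at most $N^p$ indices. Each $\norm{H_\J z}_2^2$ is chi-squared with at most $N+1$ degrees of freedom, so $\mathbb E_0\exp(\norm{H_\J z}_2^2/4)\le2^{(N+1)/2}$. The variance of $\norm{z}_n^2$ is $2/n$. The inequalities of Chebyshev and Markov therefore give
\[
\mathbb P_0(E_n^c)\le2/N+N^p\,2^{(N+1)/2}e^{-N}\to0 .
\]

Let $f\in\mathcal F_\J$ with $J\le N$. Set $t=\sigma_0/\sigma$ and $g=(f-f_0)/\sigma$, so that $r=|t-1|+\norm{g}_n$ and $(y-f)/\sigma=tz-g$. Expanding the square,
\begin{align*}
-\frac2n\log L&=\norm{tz-g}_n^2-\norm{z}_n^2-2\log t\\
&=\underbrace{t^2-1-2\log t+\norm{g}_n^2}_{D}\ +\ \underbrace{(t^2-1)(\norm{z}_n^2-1)-2t\langle z,g\rangle_n}_{W}.
\end{align*}
The function $t^2-1-2\log t$ and its derivative vanish at $t=1$. Its second derivative $2+2/t^2$ is always at least $2$, and is at most $10$ for $t\ge1/2$. Hence
\[
D\ge(t-1)^2+\norm{g}_n^2\ge r^2/2,\qquad\text{and}\qquad D\le5r^2\quad\text{if }r\le1/2 .
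\]
Since $\langle z,g\rangle_n=\langle H_\J z,g\rangle_n$ and $t\le1+r$, on $E_n$ we have
\[
|W|\le\epsilon(t+1)|t-1|+4\epsilon t\norm{g}_n\le4\epsilon r(1+r).
\]
Recall that $\epsilon\le1/32$. If $r\le\epsilon$, then $D+W\le10\epsilon^2$. If $r\ge32\epsilon$, then $|W|\le r^2/8+r^2/8$, and so $D+W\ge r^2/4$. These are the two assertions.
\end{proof}

The second lemma uses the classical approximation property of tensor-product B-splines \citep[Chapter~12]{schumaker}, in the form recorded in (7.1)--(7.2) of \citet{yoo}. Under \ref{asm:order}, there is a constant $C_0$, depending only on $R$, $\alpha$, $p$, and the orders $l_m$, such that every $\mathcal F_\J$ contains a function $f^*=\sum_{j=1}^Ja_j\psi_j$ with
\begin{align}\label{eqn:approx}
\norm{f^*-f_0}_\infty\le C_0\sum_{m=1}^pJ_m^{-\alpha_m},\qquad\max_j|a_j|\le C_0 .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lmm:mass}]
Take $J_m=\lceil A\epsilon^{-1/\alpha_m}\rceil$ with $A=\max\{1,c_0,3pC_0/\sigma_0\}$. Then $J\asymp N/\log n$ and $c_0N/\log n\le J\le N$, and \eqref{eqn:approx} gives $\norm{f^*-f_0}_n\le\sigma_0\epsilon/3$. Consider the event that this $\J$ is drawn and
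\begin{align}\label{eqn:hyper}
\sigma_0\le\sigma\le\sigma_0(1+\epsilon/3),\qquad\tau\ge n^{-k},\qquad\lambda_0<\lambda\le n^k .
\end{align}
The prior density of $\sigma$ is positive and continuous at $\sigma_0$. Together with \eqref{eqn:dim} and \eqref{eqn:weak}, this shows that the event has log prior probability $\gtrsim-J\log n\gtrsim-N$. On the event, $r\le\norm{f_\beta-f^*}_n/\sigma+2\epsilon/3$. It thus suffices to prove that, uniformly over \eqref{eqn:hyper},
\begin{align}\label{eqn:goal}
\log\Pi\big\{\norm{f_\beta-f^*}_n\le\sigma\epsilon/3\mid\J,\sigma,\tau,\lambda\big\}\gtrsim-N .
\end{align}

As the $\psi_j$ sum to one, $f^*=f_{\beta^*}$ in \eqref{eqn:param} with $\theta_0^*=n^{-1}\sum_if^*(x_i)$ and $\tilde\theta_j^*=a_j-a_1$. Two bounds can now be read off \eqref{eqn:Q}:
\begin{align}\label{eqn:two}
\norm{f_\beta}_n^2\le n^{2k}\,\beta^TQ\beta\quad\text{for all }\beta\in\mathbb R^J,\qquad\qquad\beta^{*T}Q\beta^*\lesssim J .
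\end{align}
For the first, discard the roughness term and note that $\kappa^{-2}$ and $\tau/\lambda$ are both at least $n^{-2k}$. For the second, note that $\lambda>\lambda_0$, that $\norm{f^*}_n\le C_0$, and that the roughness term is a sum of at most $pJ$ squared second differences of numbers bounded by $2C_0$.

Given the hyperparameters, $w=Q^{1/2}\beta/\sigma$ is standard normal in $\mathbb R^J$. With $w^*=Q^{1/2}\beta^*/\sigma$, the bounds \eqref{eqn:two} imply
\[
\norm{f_\beta-f^*}_n\le\sigma n^k\norm{w-w^*}_2,\qquad\norm{w^*}_2^2\lesssim J .
\]
The event in \eqref{eqn:goal} therefore occurs whenever $w$ lies in the cube $w^*+[0,\delta]^J$, where $\delta=\epsilon/(3n^k\sqrt J)\le1$. On this cube, $\norm{w}_2^2/2\le\norm{w^*}_2^2+J$, so its probability is at least
\[
\delta^J(2\pi)^{-J/2}\exp\big(-\norm{w^*}_2^2-J\big).
\]
Since $\log(1/\delta)\lesssim\log n$, the logarithm of this quantity is $\gtrsim-J\log n\gtrsim-N$, which proves \eqref{eqn:goal}.
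\end{proof}

\begin{thebibliography}{99}

\bibitem[Belitser and Nurushev(2019)]{belitser}
Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.

\bibitem[Birg\'e and Massart(2001)]{birge}
Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{Journal of the European Mathematical Society}, 3(3):203--268.

\bibitem[Castillo et~al.(2015)]{castillo}
Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{The Annals of Statistics}, 43(5):1986--2018.

\bibitem[de~Jonge and van~Zanten(2012)]{dejonge}
de Jonge, R. and van Zanten, J.~H. (2012). Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. \emph{Electronic Journal of Statistics}, 6:1984--2001.

\bibitem[Gao et~al.(2020)]{gao}
Gao, C., van der Vaart, A.~W., and Zhou, H.~H. (2020). A general framework for Bayes structured linear models. \emph{The Annals of Statistics}, 48(5):2848--2878.

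\bibitem[Ghosal et~al.(2000)]{ggv}
Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{The Annals of Statistics}, 28(2):500--531.

\bibitem[Ghosal and van~der Vaart(2007)]{gv}
Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{The Annals of Statistics}, 35(1):192--223.

\bibitem[Jeong(2025)]{jeong}
Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

\bibitem[Lang and Brezger(2004)]{lang}
Lang, S. and Brezger, A. (2004). Bayesian P-splines. \emph{Journal of Computational and Graphical Statistics}, 13(1):183--212.

\bibitem[Lim et~al.(2023)]{lim}
Lim, S., Pyeon, S., and Jeong, S. (2023). Penalty-induced basis exploration for Bayesian splines. arXiv:2311.13481 (revised 2025).

\bibitem[Pyeon et~al.(2026)]{pyeon}
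Pyeon, S., Lim, S., and Jeong, S. (2026). Bayesian triangulation splines: Spatial adaptation on irregular domains. arXiv:2606.12296.

\bibitem[Schumaker(2007)]{schumaker}
Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory}. Cambridge University Press, third edition.

\bibitem[Shen and Ghosal(2015)]{shenghosal}
Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scandinavian Journal of Statistics}, 42(4):1194--1213.

\bibitem[Shen and Wasserman(2001)]{shenwasserman}
Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{The Annals of Statistics}, 29(3):687--714.

\bibitem[Yoo and Ghosal(2016)]{yoo}
Yoo, W.~W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. \emph{The Annals of Statistics}, 44(3):1069--1102. Equation numbers refer to arXiv:1411.6716.

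\bibitem[Zellner(1986)]{zellner}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, pages 233--243. North-Holland.

\end{thebibliography}

\end{document}
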